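# A short proof of the threshold theorem for a smooth exact penalty function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Estrin, Friedlander, Orban, and Saunders (2020b) that determines the threshold parameter for their bound-constrained version of Fletcher's penalty function. The original proof computes the Jacobian of the multiplier estimate and substitutes it into a formula for the penalty Hessian. We show that both computations can be skipped. By Taylor's theorem, the penalty function equals the Lagrangian after one Gauss–Newton step toward feasibility, plus a quadratic term in that step. The threshold is the value of the parameter at which this term becomes nonnegative. The proof needs neither third derivatives nor strict complementarity, and it also covers linear constraints that are kept explicit.

## 1. Introduction

We study the exactness of a smooth penalty function for the problem

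$$
\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c(x)=0,\quad \ell\le x\le u, \tag{NP}
$$

where $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^m$ with $m\le n$, and the bounds $\ell<u$ may have infinite entries. Fletcher (1970) removes equality constraints by inserting a multiplier estimate $y_\sigma(x)$ into the Lagrangian

$$
L(x,y)=f(x)-y^Tc(x).
$$

Estrin et al. (2020b) adapt this estimate to the presence of bounds, and obtain a penalty function $\phi_\sigma$ with parameter $\sigma>0$.

Their main theorem has two parts. The first is a condition on $\sigma$ that forces a stationary point of the penalty problem to be feasible. Its proof takes a few lines, and we keep it. The second identifies exactly those $\sigma$ for which a second-order Karush–Kuhn–Tucker (KKT) point of (NP) is also one for the penalty problem. Nearly all the work lies in this second part, and we give a new proof of it.

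Our proof compares function values. A single identity (Lemma 4) expresses $\phi_\sigma$ without reference to $y_\sigma$. Evaluating it along a ray gives the curvature of $\phi_\sigma$, already separated into a tangential and a normal part.

### Paper outline

Section 2 fixes the setting, and section 3 reviews earlier proofs and related ideas. Section 4 contains the theorem and its complete proof. Section 5 treats explicit linear constraints, and section 6 concludes.

## 2. The penalty function

Write $g(x):=\nabla f(x)$, and let $A(x):=\nabla c(x)$ be the $n\times m$ matrix of constraint gradients. Estrin et al. (2020b) define

$$
\phi_\sigma(x):=L(x,y_\sigma(x)),\qquad
y_\sigma(x):=\arg\min_y\ \tfrac12\|A(x)y-g(x)\|^2_{Q(x)}+\sigma c(x)^Ty, \tag{2.1}
$$

where $\|v\|_Q^2=v^TQv$ and $Q(x)$ is the scaling matrix described below. Their penalty problem is

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\ \ \phi_\sigma(x)\quad\text{subject to}\quad \ell\le x\le u. \tag{PP}
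$$

We make two assumptions:

- **(A1)** $f$ and $c$ are twice continuously differentiable.
- **(A2)** At each KKT point of (NP), the gradients of the equality constraints and of the active bounds are linearly independent.

The original theorem assumes more, including three continuous derivatives and strict complementarity.

### 2.1. The scaling matrix

We allow any $Q(x)=\operatorname{diag}(q_j(x_j))$ in which each $q_j:\mathbb R\to\mathbb R$ is continuously differentiable, positive on $(\ell_j,u_j)$, and zero at each finite endpoint of that interval. The choice of Estrin et al. has these properties. They take $q_j=1$ for a free variable, and otherwise $\min\{x_j-\ell_j,\,u_j-x_j\}$ with its corner rounded by a parabola.

### 2.2. Notation

Let $g_L(x,y):=g(x)-A(x)y$ and $H_L(x,y):=\nabla^2_{xx}L(x,y)$. For $x\in[\ell,u]$, put

$$
A_Q(x):=Q(x)^{1/2}A(x),\qquad M(x):=A(x)^TQ(x)A(x).
$$

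Call $x\in[\ell,u]$ *regular* if $A_Q(x)$ has rank $m$. At such a point, $P:=A_QM^{-1}A_Q^T$ is the orthogonal projector onto $\operatorname{range}(A_Q)$. Every KKT point of (NP) is regular: if $A_Qw=0$, then $Aw$ is supported on the active bounds, and (A2) gives $w=0$. Unsubscripted norms are 2-norms.

## 3. Related work on exactness of Fletcher's penalty function

For equality constraints, the correspondence between solutions of (NP) and of a smooth penalty problem goes back to Fletcher (1970), and the threshold studied here is given by Estrin et al. (2020a, §3). Goyens, Eftekhari, and Boumal (2022) extend the correspondence to approximate critical points, for the variant with a penalty term $\beta\|c(x)\|^2$. Both of these later papers analyze the penalty Hessian through derivatives of the multiplier estimate.

With bounds, the only earlier proof that we know is that of Estrin et al. (2020b, §4). They differentiate the optimality conditions of (2.1), using three auxiliary operators for the derivatives of $Q$, $A^T$, and $A$. They multiply the resulting matrix equation by a weighted pseudoinverse, substitute it into a formula for $\nabla^2\phi_\sigma$, and regroup the terms with two complementary projectors. Strict complementarity enters when each critical direction is written as $Q^{1/2}\bar p$. For such directions, our formula (4.9) is their decomposition. Our contribution is the derivation, which also applies to the remaining critical directions.

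Evaluating a function after a step toward feasibility is the basis of the constraint dissolving penalties $f(\mathcal A(x))+\frac\beta2\|c(x)\|^2$ of Xiao, Liu, and Toh (2022). Xiao, Tang, Wang, and Toh (2025) extend these to problems over convex sets by means of a scaling matrix. Liu, Shen, and Jia (2026, §4) motivate their choice of the map $\mathcal A$ by the approximate agreement of $f(\mathcal A(x))$ with Fletcher's function. Those papers analyze a different penalty, but Lemma 4 can be viewed as an exact form of that agreement, with $L$ in place of $f$. The lemma also resembles the comparison between the forward–backward envelope and the objective at the next iterate (Stella, Themelis, and Patrinos, 2017, Proposition 2.2). Our proof uses no result from any of these papers.

## 4. Properties of the penalty function

At a regular point, the optimality condition for (2.1) is

$$
A(x)^TQ(x)\,g_L(x,y_\sigma(x))=\sigma c(x). \tag{4.1}
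$$

This is a linear system for $y_\sigma(x)$ with nonsingular matrix $M(x)$, so it defines a $C^1$ function $y_\sigma$ on a neighborhood of the point. With $Y_\sigma:=\nabla y_\sigma\in\mathbb R^{n\times m}$, the product rule gives

$$
\nabla\phi_\sigma(x)=g_L(x,y_\sigma(x))-Y_\sigma(x)c(x). \tag{4.2}
$$

The first term is $C^1$. The second is differentiable wherever $c$ vanishes, because $Y_\sigma$ is continuous. Hence $\phi_\sigma$ has a Hessian, and a second-order Taylor expansion, at each regular feasible point.

**Definition 1** (First-order KKT points). Let $x\in[\ell,u]$ and $z\in\mathbb R^n$ satisfy

$$
z_j=0\ \text{ if }\ell_j<x_j<u_j,\qquad z_j\ge0\ \text{ if }x_j=\ell_j,\qquad z_j\le0\ \text{ if }x_j=u_j.
$$

We call $(x,y,z)$ a first-order KKT point of (NP) if $c(x)=0$ and $g_L(x,y)=z$. We call $(x,z)$ a first-order KKT point of (PP) if $\nabla\phi_\sigma(x)=z$.

In both cases $Q(x)^{1/2}z=0$. Thus at a KKT point $(x^*,y^*,z^*)$ of (NP), the vector $y^*$ solves (4.1), and for every $\sigma$,

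$$
y_\sigma(x^*)=y^*,\qquad \phi_\sigma(x^*)=L(x^*,y^*)=f(x^*),\qquad \nabla\phi_\sigma(x^*)=g_L(x^*,y^*)=z^*. \tag{4.3}
$$

At such a point, put $H_*:=H_L(x^*,y^*)$. The critical cones of (PP) and (NP) are

$$
\begin{aligned}
\mathcal C_\phi&:=\{p \mid p_j=0\text{ if }z_j^*\ne0,\ \ p_j\ge0\text{ if }x_j^*=\ell_j,\ \ p_j\le0\text{ if }x_j^*=u_j\},\\
\mathcal C&:=\{p\in\mathcal C_\phi\mid A(x^*)^Tp=0\}.
\end{aligned}
$$

**Definition 2** (Second-order KKT points). A first-order KKT point of (NP) is *second-order necessary* if $h^TH_*h\ge0$ for all $h\in\mathcal C$. It is *second-order sufficient* if $h^TH_*h>0$ for all nonzero $h\in\mathcal C$.

**Remark 3.** Estrin et al. state the KKT conditions of (NP) with $\nabla\phi_\sigma$ and $\nabla^2\phi_\sigma$ in place of $g_L$ and $H_*$. The first-order versions agree by (4.2) and (4.3). The second-order versions agree by (4.9) below, which is derived from the first-order conditions alone and reads $p^T\nabla^2\phi_\sigma(x^*)p=p^TH_*p$ when $p\in\mathcal C$.

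At a regular point $x$, define

$$
s(x):=A_Q(x)M(x)^{-1}c(x),\qquad d(x):=Q(x)^{1/2}s(x). \tag{4.4}
$$

Then $A(x)^Td(x)=c(x)$, so $-d(x)$ is a scaled Gauss–Newton step for the constraints. The step does not move any variable that lies on a bound.

**Lemma 4.** *Let $x$ be regular, let $y\in\mathbb R^m$ be arbitrary, and write $s=s(x)$ and $d=d(x)$. For some $\xi$ on the segment from $x$ to $x-d$,*

$$
\phi_\sigma(x)=L(x-d,y)+\sigma\|s\|^2-\tfrac12\,d^TH_L(\xi,y)\,d. \tag{4.5}
$$

*Proof.* Because $A^Td=c$, the number $L(x,y)-d^Tg_L(x,y)$ does not depend on $y$. At $y=y_\sigma(x)$ it equals $\phi_\sigma(x)-\sigma\|s\|^2$, since (4.1) gives

$$
d^Tg_L(x,y_\sigma(x))=c^TM^{-1}A^TQ\,g_L(x,y_\sigma(x))=\sigma c^TM^{-1}c=\sigma\|s\|^2 .
$$

By Taylor's theorem, the same number equals $L(x-d,y)-\frac12d^TH_L(\xi,y)d$. ∎

**Theorem 5** (Threshold penalty value). *Let $\sigma\ge0$. Let $(\bar x,\bar z)$ be a first-order KKT point of (PP) with $\bar x$ regular, and let $(x^*,y^*,z^*)$ be a second-order necessary KKT point of (NP). With $P$ and $Q$ evaluated at $x^*$, put*

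$$
G:=PQ^{1/2}H_*Q^{1/2}P,\qquad \bar\sigma:=\tfrac12\lambda_{\max}(G).
$$

*Then*

$$
\sigma>\|A(\bar x)^TQ(\bar x)Y_\sigma(\bar x)\|\quad\Longrightarrow\quad c(\bar x)=0, \tag{4.6}
$$

*in which case $\bar x$ is a first-order KKT point of (NP), and*

$$
p^T\nabla^2\phi_\sigma(x^*)p\ge0\ \text{ for all }p\in\mathcal C_\phi\quad\Longleftrightarrow\quad\sigma\ge\bar\sigma. \tag{4.7}
$$

*For a second-order sufficient point and $\sigma>0$, the equivalence (4.7) also holds with both inequalities strict and $p\neq0$.*

*Proof of (4.6).* This argument is that of Estrin et al. Multiply (4.2) at $\bar x$ by $A^TQ$, and use $Q\bar z=0$ and (4.1). The result is $\sigma c=A^TQY_\sigma c$, which forces $c=0$ when $\sigma>\|A^TQY_\sigma\|$. Then (4.2) reads $g_L(\bar x,y_\sigma(\bar x))=\bar z$, so $(\bar x,y_\sigma(\bar x),\bar z)$ is a KKT point of (NP).

*Proof of (4.7).* Matrices without an argument are evaluated at $x^*$. Fix $p\in\mathcal C_\phi$ and set

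$$
r:=A_QM^{-1}A^Tp,\qquad h:=p-Q^{1/2}r.
$$

Then $Pr=r$. Also $h\in\mathcal C$, because $A^Th=0$ and $h_j=p_j$ at every active bound.

For small $t>0$, the point $x_t:=x^*+tp$ satisfies the bounds and is regular. Since $c(x_t)=tA^Tp+o(t)$ and the matrices in (4.4) are continuous,

$$
s(x_t)=tr+o(t),\qquad d(x_t)=tQ^{1/2}r+o(t),\qquad x_t-d(x_t)=x^*+th+o(t). \tag{4.8}
$$

If $z_j^*\ne0$, then $p_j=0$, so the $j$th variable stays on its bound and $d_j(x_t)=0$. Therefore both $x_t-x^*$ and $x_t-d(x_t)-x^*$ are orthogonal to $z^*$. By (4.3), the following Taylor expansions about $x^*$ have no linear term:

$$
\begin{aligned}
\phi_\sigma(x_t)&=f(x^*)+\tfrac12t^2\,p^T\nabla^2\phi_\sigma(x^*)p+o(t^2),\\
L(x_t-d(x_t),y^*)&=f(x^*)+\tfrac12t^2\,h^TH_*h+o(t^2).
\end{aligned}
$$

Insert these and (4.8) into (4.5), with $x=x_t$ and $y=y^*$. As $t\downarrow0$ we have $H_L(\xi,y^*)\to H_*$, and the coefficients of $t^2/2$ give

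$$
p^T\nabla^2\phi_\sigma(x^*)p=h^TH_*h+r^T(2\sigma I-G)r. \tag{4.9}
$$

If $\sigma\ge\bar\sigma$, both terms on the right are nonnegative. If $\sigma>\bar\sigma$ and $x^*$ is second-order sufficient, their sum vanishes only when $h=0$ and $r=0$, that is, when $p=0$.

For the two converses there is nothing to prove unless $\bar\sigma>0$. In that case, a unit eigenvector $v$ of $G$ for the eigenvalue $2\bar\sigma$ lies in $\operatorname{range}(P)$. The direction $p=Q^{1/2}v$ belongs to $\mathcal C_\phi$ and has $r=Pv=v$ and $h=0$. Thus $p\ne0$, and (4.9) gives $p^T\nabla^2\phi_\sigma(x^*)p=2(\sigma-\bar\sigma)$. Both converses follow. ∎

The threshold among nonnegative parameters is therefore $\sigma^*=\max\{\bar\sigma,0\}$.

**Remark 6.** Theorem 5 covers every $\sigma>0$, the range for which Estrin et al. introduce $\phi_\sigma$. The sign of $\sigma$ was used only to dismiss the case $\bar\sigma\le0$ in the converses. If $m=n$, then $P=I$, the direction $Q^{1/2}v$ always works, and both equivalences hold for every real $\sigma$.

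If $m<n$, the sign conditions cannot be dropped. Take $f(x)=\frac12(x_1^2-x_2^2)$ and $c(x)=x_2$, with no bounds and $Q=I$. Then $x^*=0$ is second-order sufficient and $\bar\sigma=0$, yet $\phi_\sigma(x)=\frac12x_1^2+(\sigma+\frac12)x_2^2$ is positive definite for all $\sigma>-\frac12$.

## 5. Keeping linear constraints explicit

Estrin et al. (2020b, §6) prove a companion theorem for (NP) with additional constraints $B^Tx=b$ that are not penalized. Here $(y_\sigma,w_\sigma)$ is the estimate (2.1) for the full constraint vector $(c(x),\,B^Tx-b)$, and the penalty problem is

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\ \ \phi_\sigma(x):=f(x)-c(x)^Ty_\sigma(x)\quad\text{subject to}\quad B^Tx=b,\quad\ell\le x\le u. \tag{5.1}
$$

In this section, (A2), regularity, $\mathcal C$, $P$, and $G$ all refer to the full Jacobian $[A\ \ B]$. Let $\bar P_B$ be the orthogonal projector onto $\operatorname{Null}(B^TQ^{1/2})$.

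**Theorem 7** (Threshold with explicit constraints). *Let $\sigma\ge0$. Let $\bar x$ be a regular first-order KKT point of (5.1), and let $x^*$ be a second-order necessary KKT point of (NP) with the added constraints $B^Tx=b$. Then, with matrices evaluated at $\bar x$,*

$$
\sigma>\|A^TQ^{1/2}\bar P_BQ^{1/2}Y_\sigma\|\quad\Longrightarrow\quad c(\bar x)=0, \tag{5.2}
$$

*in which case $\bar x$ is a first-order KKT point of the constrained problem. With matrices evaluated at $x^*$,*

$$
p^T\nabla^2\phi_\sigma(x^*)p\ge0\ \text{ for all }p\in\mathcal C_\phi\cap\operatorname{Null}(B^T)\quad\Longleftrightarrow\quad\sigma\ge\tfrac12\lambda_{\max}(\bar P_BG\bar P_B). \tag{5.3}
$$

*The strict version holds as in Theorem 5.*

Appendix A gives the proof, which reuses (4.9) and requires no further expansion.

## 6. Discussion and concluding remarks

Lemma 4 explains the form of the threshold. The penalty contributes $\sigma\|s\|^2$, and Taylor's theorem subtracts half the curvature of the Lagrangian along $d=Q^{1/2}s$. Since $s$ lies in $\operatorname{range}(P)$, the comparison between the two is governed by $\frac12PQ^{1/2}H_*Q^{1/2}P$. No formula for $Y_\sigma$ or for the derivative of $Q$ is needed.

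Estrin et al. (2020b, §9) ask whether their assumptions of linear independence and strict complementarity can be weakened. For the two threshold theorems, strict complementarity can be dropped with no change in the threshold, because the step $d$ leaves every active variable in place, whatever its multiplier. We still use linear independence to invert $M$, and we do not address its removal.

## Appendix A. Proof of Theorem 7

*Proof of (5.2).* Evaluate everything at $\bar x$, and put $\gamma:=Q^{1/2}(g-Ay_\sigma-Bw_\sigma)$. Because $B^T\bar x=b$, equation (4.1) for the full set of constraints says

$$
A^TQ^{1/2}\gamma=\sigma c,\qquad B^TQ^{1/2}\gamma=0.
$$

In particular, $\bar P_B\gamma=\gamma$. Stationarity in (5.1) means that

$$
g-Ay_\sigma-Y_\sigma c=B\bar w+\bar z \tag{A.1}
$$

for some $\bar w$ and some $\bar z$ obeying the sign conditions of Definition 1. The matrix $\bar P_BQ^{1/2}$ annihilates $B$ and $\bar z$, so applying it to (A.1) gives $\gamma=\bar P_BQ^{1/2}Y_\sigma c$. Hence

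$$
\sigma c=A^TQ^{1/2}\bar P_BQ^{1/2}Y_\sigma c,
$$

and the hypothesis on $\sigma$ forces $c=0$. Equation (A.1) is then the stationarity condition of the constrained problem.

*Proof of (5.3).* The Hessian of $\phi_\sigma$ at $x^*$ exists for the reason given after (4.2). On the affine set $B^Tx=b$, the function in (5.1) coincides with the function (2.1) that penalizes all the equality constraints. Therefore (4.9), with $[A\ \ B]$ in place of $A$, holds for every $p\in\mathcal C_\phi\cap\operatorname{Null}(B^T)$.

Since $B^Th=0$, we have $B^TQ^{1/2}r=B^Tp=0$. Thus $r$ lies in

$$
\mathcal V:=\operatorname{range}(P)\cap\operatorname{Null}(B^TQ^{1/2}).
$$

Conversely, for each $v\in\mathcal V$, the direction $p=Q^{1/2}v$ lies in $\mathcal C_\phi\cap\operatorname{Null}(B^T)$ and has $r=v$ and $h=0$.

Because $\operatorname{range}(Q^{1/2}B)\subseteq\operatorname{range}(P)$, the orthogonal projector onto $\mathcal V$ is $P\bar P_B=\bar P_BP$. The two paragraphs after (4.9) now apply with this projector in place of $P$, and hence with $\bar P_BG\bar P_B$ in place of $G$. ∎
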